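\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.05in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title[Multi-mixed fBm with an unknown number of components]{The standard error of the drift in multi-mixed fractional Brownian motion with an unknown number of components}
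\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider $N$ equidistant observations of $Z(t)=\theta t+\alpha\sum_{r=1}^mB^{H_r}(t)$, where $m$ is unknown and the Hurst indices are only known to lie in $[a,b]\subset(0,1)$. We ask how accurately the standard error of the best drift estimator can be estimated. If $b-a<1/4$, the minimax relative error is $N^{-\gamma}$ up to a factor $(\log N)^{\pm1/2}$. For $a\le3/4$ the exponent $\gamma$ is half the maximum of the Jacobi zeta function of modulus $1-4(b-a)$, and for $a>3/4$ it is half of a constrained maximum. If $b-a=1/4$, the error is $(\log N)^{-1/4+o(1)}$, and if $b-a>1/4$, it does not tend to zero. Uniformly valid confidence intervals for $\theta$ of asymptotically oracle length exist if and only if $b-a\le1/4$. These results hold for every sampling step.
\end{abstract}

\maketitle

\section{Introduction}

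Let $B^H$ denote fractional Brownian motion (fBm), the centred Gaussian process with stationary increments and $\E B^H(t)^2=|t|^{2H}$. Sums of independent fBms, called multi-mixed fBms in \cite{MS}, model data whose scaling exponent changes with the time scale. We study the process
\begin{equation}\label{eq:model}
Z(t)=\theta t+\alpha\sum_{r=1}^mB^{H_r}(t),
\end{equation}
with independent components, sampled at the times $h,2h,\dots,Nh$.

An oracle who knows the covariance estimates $\theta$ by generalized least squares (GLS) and reports an exact standard error. Al-Harby and Mliki \cite{AM} show that little is lost if the Hurst vector is estimated. For known $m$, fixed $h$ and fixed distinct indices in $(1/2,1)$, their plug-in standard error has relative error $O_p(N^{-1/2}\log N)$, and their plug-in interval is asymptotically equivalent to the oracle one. They also show that nearby indices are hard to separate, and they leave the choice of $m$ open. Related work on estimation in mixed models, such as \cite{CS,DMS,RY}, also fixes the number of components.

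Inference on $\theta$, however, does not require $m$ or the individual indices. It requires an efficient estimator and its variance. We therefore ask what replaces the rate $N^{-1/2}\log N$ when $m$ is arbitrary and only a range $[a,b]$ for the indices is given. The difficulty is that the standard error is governed by the time scale $Nh$, at which the sample contains a single increment. It has to be extrapolated from shorter scales.

Two lines of earlier work bear on this question. P\"otscher \cite{Po} shows that low-frequency features of a stationary sequence cannot be estimated uniformly well over the usual nonparametric classes, and Giraitis, Robinson and Samarov \cite{GRS} find the optimal rate for the memory parameter when the spectral density has a second-order expansion at the origin. The class \eqref{eq:model} has no such expansion uniformly in its parameters, but it is analytic in the time scale. Secondly, Cheridito \cite{Ch} and van Zanten \cite{vZ} show that, on a bounded time interval, adding to an fBm an independent one whose index is larger by more than $1/4$ gives an equivalent law; see \cite{CSXZ} for inference at this boundary in a two-component model. Our negative results for $b-a>1/4$ are a discrete form of their phenomenon. The equivalence theorems do not say whether this is the only obstruction when arbitrarily many components are allowed, and they give no rate.

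To state the answer, let $k=1-4(b-a)$. For $0<k<1$, let $\mathbf K$ and $\mathbf E$ be the complete elliptic integrals of modulus $k$, and let
$$
\mathsf Z(\varphi,k)=\int_0^\varphi\frac{1-k^2\sin^2s-\mathbf E/\mathbf K}{\sqrt{1-k^2\sin^2s}}\,ds
$$
be the Jacobi zeta function. Put
\begin{equation}\label{eq:gamma}
\gamma=\gamma(a,b)=\tfrac12\max\bigl\{\mathsf Z(\varphi,k):\ 0\le\varphi\le\pi/2,\ k\sin\varphi\ge4a-3\bigr\}.
\end{equation}
The last constraint is void when $a\le3/4$. We prove three results.
\begin{enumerate}
\item The exact exponent (Theorem~\ref{thm:main}(a)). If $b-a<1/4$, the minimax relative error for the oracle variance lies between $cN^{-\gamma}(\log N)^{-1/2}$ and $KN^{-\gamma}(\log N)^{1/2}$. The upper bound holds for the whole covariance matrix, in relative operator norm (Proposition~\ref{prop:sub}). The loss against the known-$m$ rate is severe: $\gamma\approx0.19$ for indices in $[0.70,0.71]$, and $\gamma\approx0.05$ for indices in $[0.6,0.7]$.
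\item The critical width (Theorem~\ref{thm:main}(b),(c)). If $b-a=1/4$, uniformly consistent estimation is still possible, at the optimal rate $(\log N)^{-1/4+o(1)}$. If $b-a>1/4$, it is impossible.
\item Intervals for the drift (Theorem~\ref{thm:ci}). If $b-a\le1/4$, a plug-in interval that involves no choice of $m$ is uniformly asymptotically equivalent to the oracle interval. If $b-a>1/4$, no uniformly valid interval attains the oracle length.
\end{enumerate}

The proofs reduce the problem to the extrapolation of a Laplace transform observed in noise on an interval of length about $\log N$. Power laws for deterministic extrapolation from a fixed interval are obtained by Demanet and Townsend \cite{DT} and, for completely monotone functions, by Brown and Grabovsky \cite{BG}. The pairing of a linear estimator with a two-point lower bound goes back to Donoho and Liu \cite{DL}, and Polyanskiy and Wu \cite{PW} combine it with complex analysis. From approximation theory we borrow two ideas: the rate of approximation on a disconnected set is a critical value of a Green function \cite{EY1,Fu}, and extremal entire functions are obtained as cosines of comb maps \cite{EY2}. In our problem the disconnected set is a line together with a segment perpendicular to it.

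Section~\ref{sec:model} contains the analytic preliminaries. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:upper} constructs the covariance estimators, and Section~\ref{sec:plug} applies them to the standard error and the drift.

\section{Model, spectral bounds and the exponent}\label{sec:model}

\subsection{The mixing measure}

\begin{assumption}\label{ass}
The numbers $0<a<b<1$ are known. The parameters $\theta\in\R$, $\alpha>0$, $m\ge1$ and $a\le H_1<\dots<H_m\le b$ are unknown. The step $h>0$ may depend on $N$ in any way.
\end{assumption}

The letters $c$ and $K$ denote positive constants that do not depend on $N$, $h$ or the unknown parameters. Unless stated otherwise, $N$ is large.

Given $d:(0,1]\to\CC$, extend it evenly with $d(0)=0$, and let $C[d]$ be the $N\times N$ matrix with entries
$$
\tfrac12\Bigl\{d\Bigl(\frac{i-j+1}N\Bigr)+d\Bigl(\frac{i-j-1}N\Bigr)-2d\Bigl(\frac{i-j}N\Bigr)\Bigr\}.
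$$
The matrix $C_H=C[t^{2H}]$ is an entire function of $H$, and $C_1=N^{-2}\one\one^\top$. Put $T=Nh$ and $\vartheta=\theta T$. The vector $X$ of increments $X_i=Z(ih)-Z((i-1)h)$ satisfies
\begin{equation}\label{eq:law}
X\sim\mathcal N\bigl(\vartheta N^{-1}\one,\,C(\nu)\bigr),\qquad C(\nu)=\int C_H\,\nu(dH),
\end{equation}
where $\nu=\alpha^2\sum_rT^{2H_r}\delta_{H_r}$. We write $|\nu|$ for the total mass.

Call $w\in\R^N$ \emph{unbiased} if $\one^\top w=N$. Let
$$
q_\nu(w)=w^\top C(\nu)w,\qquad V(\nu)=\min\{q_\nu(w):w\text{ unbiased}\},
$$
and let $w_\nu$ be the minimizer. The oracle GLS estimator of $\theta$ is $w_\nu^\top X/T$, and its standard error is $V(\nu)^{1/2}/T$. We study the minimax relative error
\begin{equation}\label{eq:risk}
R_N=\inf_{\widehat V}\ \sup_{\vartheta,\nu}\ \E_{\vartheta,\nu}\min\bigl\{1,\,|\widehat V/V(\nu)-1|\bigr\},
\end{equation}
where the supremum is over the parameters of Assumption~\ref{ass}.

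Let $\mathcal M$ be the set of nonzero finite positive measures on $[a,b]$. The measures $\alpha^2\sum_r\delta_{H_r}$ are weakly dense in $\mathcal M$, and they remain so after multiplication by $T^{2H}$. For fixed $N$, the number $V(\nu)$ is weakly continuous in $\nu$, and so is the law \eqref{eq:law} in total variation. Hence the supremum in \eqref{eq:risk} is unchanged if $\nu$ ranges over all of $\mathcal M$, which we assume from now on. In particular, $R_N$ does not depend on $h$, and it is the same if each component has its own scale.

\subsection{Spectral bounds}
We parametrize the Hurst index by
\begin{equation}\label{eq:Hz}
H(\zeta)=a+\tfrac14-\tfrac12\zeta,\qquad\text{so that}\qquad t^{2H(\zeta)}=t^{2a+1/2}e^{\zeta u},\quad u=\log(1/t).
\end{equation}
The interval $[a,b]$ corresponds to $I=[p,1/2]$, and $H=1$ corresponds to $x_1$, where
$$
p=\tfrac12-2(b-a),\qquad x_1=2a-\tfrac32<p .
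$$
Measures on $[a,b]$ are identified with their images on $I$. The symbols $\delta_a$ and $\delta_b$ always denote unit masses at $H=a$ and $H=b$.

Let $\mathsf T(f)$ be the matrix with entries $\int_{-\pi}^\pi e^{i(j-l)\lambda}f(\lambda)\,d\lambda$. For $0<H<1$ we have $C_H=\mathsf T(N^{-2H}f_H)$, where, by \cite[Proposition~2.1]{Be},
\begin{equation}\label{eq:fH}
f_H(\lambda)=2c_H(1-\cos\lambda)\sum_{j\in\Z}|\lambda+2\pi j|^{-2H-1}\asymp|\lambda|^{1-2H},\qquad 0<|\lambda|\le\pi .
\end{equation}
Here $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$, and the comparison is uniform on compact sets of $H$. For $G$ in the Sobolev space $W^{5,2}(\R)$, with norm $\|G\|_{5,2}$, put
$$
D_G=C\bigl[t^{2a+1/2}G(\log(1/t))\bigr].
$$
We write $\|\cdot\|$ and $\|\cdot\|_\HS$ for the operator and Hilbert--Schmidt norms.

\begin{lemma}\label{lem:spec}
The following bounds hold for all $N\ge1$.
\begin{enumerate}
\item[(a)] If $H_0$ ranges over a compact subset of $(0,1)$ and $H$ over a vertical strip in $\CC$, then
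$$
\bigl\|C_{H_0}^{-1/2}C_HC_{H_0}^{-1/2}\bigr\|\le K(1+|H|)^4N^{2(H_0-\Re H)_+}.
$$
\item[(b)] $\|C_a^{-1/2}D_GC_a^{-1/2}\|_\HS\le K\|G\|_{5,2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $d(t)=t^{2H_0}F(\log(1/t))$ with $F\in C^4(\R)$. Put $f=N^{-2H_0}f_{H_0}$ and $A=C_{H_0}^{-1/2}C[d]C_{H_0}^{-1/2}$. Fix a smooth $\psi$ supported in $[1/2,2]$ with $\sum_{j\in\Z}\psi(2^{-j}y)=1$ for $y>0$. For $0\le j\le\lceil\log_2N\rceil$, define
$$
d_j(y)=d(|y|/N)\,\psi(2^{-j}|y|),\qquad m_j=\max_{i\le4}\ \sup_{|u-\log(2^{-j}N)|\le\log2}|F^{(i)}(u)| .
$$
Then $\sum_jd_j(l)=d(l/N)$ for integers $|l|\le N$. Therefore $C[d]=\mathsf T(\phi)$, where
$$
\phi(\lambda)=\frac{\cos\lambda-1}{2\pi}\sum_j\sum_{l\in\Z}d_j(l)e^{-il\lambda}.
$$
We have $|d_j^{(i)}|\le K(2^j/N)^{2H_0}m_j2^{-ij}$ for $i\le4$, and $d_j$ vanishes outside $[-2^{j+1},2^{j+1}]$. Bounding the inner sum directly, and also after four summations by parts, shows that it is at most $K(2^j/N)^{2H_0}m_j2^j\min\{1,y_j^{-4}\}$, where $y_j=2^j|\lambda|$. By \eqref{eq:fH} and $1<1+2H_0<3$,
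\begin{equation}\label{eq:symbol}
|\phi(\lambda)|/f(\lambda)\le K\sum_jm_j\min\{y_j,y_j^{-1}\}.
\end{equation}
Let $\Pi$ be the orthogonal projection of $L^2(f\,d\lambda)$ onto the span of $e^{i\lambda},\dots,e^{iN\lambda}$. The matrix $A$ represents, in an orthonormal basis, the compression to this span of multiplication by $\phi/f$.

(a) By \eqref{eq:symbol}, $\|A\|\le\sup|\phi|/f\le K\max_jm_j$. Take $F(u)=e^{2(H_0-H)u}$, and note that the $m_j$ involve only $u\in[-2,1+\log N]$.

(b) We have $\|A\|_\HS^2\le\|(\phi/f)\Pi\|_\HS^2=\int|\phi/f|^2\mathcal Kf\,d\lambda$, where $\mathcal K(\lambda)$ is the supremum of $|W(\lambda)|^2$ over unit vectors $W$ in the range of $\Pi$. Each such $W$ is reproduced by convolution with a Dirichlet kernel. The Cauchy--Schwarz inequality therefore gives
$$
\mathcal K(\lambda)\le K\int_{-\pi}^\pi\frac{\min\{N,|\lambda-\mu|^{-1}\}^2}{f(\mu)}\,d\mu\le KN^{1+2H_0}\bigl(|\lambda|+N^{-1}\bigr)^{s},\qquad s=2H_0-1,
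$$
with $|\lambda-\mu|$ measured on the circle. For $0\le s<1$, the last step uses $|\mu|^s\le|\lambda|^s+|\lambda-\mu|^s$. For $-1<s<0$, split the integral at $|\mu|=\frac12\max\{|\lambda|,N^{-1}\}$.

It follows that $\mathcal Kf\le KN\max\{1,(N|\lambda|)^{-1}\}\le KN\max\{1,y_j^{-1}\}$ for every $j$. Hence, by \eqref{eq:symbol} and the Cauchy--Schwarz inequality,
$$
\|A\|_\HS^2\le KN\int\Bigl(\sum_j2^{-j/2}m_j\min\{y_j,y_j^{-1/2}\}\Bigr)^2\frac{d\lambda}{|\lambda|}\le K\sum_j2^{-j}Nm_j^2 .
$$
Now take $H_0=a$ and $F(u)=e^{-u/2}G(u)$. By the Sobolev inequality, $2^{-j}Nm_j^2$ is at most $K$ times the squared $W^{5,2}$ norm of $G$ on the interval that defines $m_j$. These intervals have bounded overlap, which proves (b).
\end{proof}

By part (a), $C_b\preceq KC_H$ for $H\in[a,b]$, and $C_1\preceq KC_H$ for $H$ in a compact subset of $(0,1)$. For unbiased $w$ we have $w^\top C_1w=1$, and so
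\begin{equation}\label{eq:pos}
w^\top C_Hw\ge c\qquad\text{if $H=1$ or $H$ lies in a compact subset of $(0,1)$.}
\end{equation}
Since $q_\nu(\one)=|\nu|$, we also obtain
\begin{equation}\label{eq:comp}
C(\nu)\succeq c|\nu|C_b,\qquad c|\nu|\le V(\nu)\le|\nu| .
\end{equation}
We write $F_w(\zeta)=w^\top C_{H(\zeta)}w$. By \eqref{eq:Hz}, this is a finite linear combination of exponentials $e^{\zeta u}$ with $0\le u\le\log N$.

\subsection{The exponent}
Suppose first that $0<p<1/2$. Let $r(\zeta)$ be the branch of $\sqrt{(\zeta^2-p^2)(\zeta^2-1/4)}$ on $\CC\setminus(I\cup-I)$ with $r(\zeta)\sim\zeta^2$ at infinity. It is even, and it is negative on $i\R$ and on $(-p,p)$. Define
$$
g(\zeta)=\int_0^\zeta\frac{s^2-x_0^2}{r(s)}\,ds,
$$
where $x_0\in(0,p)$ is determined by $g(p)=0$. The function $g$ is multivalued, and on $[0,p]$ we always use its real branch. This branch increases on $[0,x_0]$ and decreases on $[x_0,p]$, and $g''(x_0)<0$. The substitution $s=p\sin\varphi$, with $k=2p$, gives $1-4x_0^2=\mathbf E/\mathbf K$ and $g(p\sin\varphi)=\frac12\mathsf Z(\varphi,k)$. Thus \eqref{eq:gamma} reads
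\begin{equation}\label{eq:xstar}
\gamma=g(x_*),\qquad x_*=\max\{x_0,x_1\}\in(0,p).
\end{equation}
For $p=0$, let $g(\zeta)=\sqrt{\zeta^2-1/4}$ on $\CC\setminus[-1/2,1/2]$, with $g(\zeta)\sim\zeta$. In both cases put $U=\Re g$ and $\Omega=\{\Re\zeta>0\}\setminus I$.

\begin{lemma}\label{lem:g}
Let $0\le p<1/2$.
\begin{enumerate}
\item[(a)] $U$ is single-valued and odd, and it extends continuously to $\CC$ with $U=0$ on $I\cup i\R$. Moreover $0<U(\zeta)<\Re\zeta$ on $\Omega$, and $U(\zeta)-\Re\zeta\to0$ as $|\zeta|\to\infty$.
\item[(b)] If $p>0$, then $U(x+iy)\ge g(x)+c\min\{y^2,1\}$ for $x$ in a compact subset of $(0,p)$ and $y\in\R$.
\item[(c)] Call $L>0$ \emph{admissible} if $e^{Lg}$ is single-valued. The admissible numbers contain an infinite arithmetic progression, and every $L$ is admissible if $p=0$. For admissible $L$, the function $P=\cosh(Lg)$ is entire and satisfies
$$
|P|\le1\ \text{ on }I\cup i\R,\qquad \sinh(L|U(\zeta)|)\le|P(\zeta)|\le e^{L|\Re\zeta|}.
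$$
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The boundary values of $g'$ on the two sides of each cut are imaginary and opposite, and $g'$ is even and real on $i\R\setminus\{0\}$. So the periods of $g$ are imaginary, and $U$ is single-valued, odd and zero on $i\R$. The boundary values $g_\pm$ on $I$ are imaginary and satisfy $g_+=-g_-$. This is clear for $p=0$, and for $p>0$ it follows by integrating from $p$, where $g(p)=0$. Since $g'=1+O(|\zeta|^{-2})$, the difference $U-\Re\zeta$ has a limit at infinity, and its values on $i\R$ show that the limit is $0$. The two inequalities follow from the maximum principle in $\Omega$.

(b) In the right half-plane $U$ is nonnegative, zero on $I$ and harmonic off $I$, so it is subharmonic. By (a) and the Riesz decomposition, $\Re\zeta-U$ is the Green potential of a nonzero positive measure $\rho$ on $I$:
$$
U(\zeta)=x-\int_I\log\Bigl|\frac{\zeta+t}{\zeta-t}\Bigr|\,\rho(dt)=x-\frac12\int_I\log\Bigl(1+\frac{4xt}{(x-t)^2+y^2}\Bigr)\rho(dt),\qquad\zeta=x+iy .
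$$
The right side increases with $y^2$, and its derivative in $y^2$ is at least $c$ for $|y|\le1$.

(c) For $p>0$, the last formula and the symmetry of $g$ show that the periods are the integer multiples of $2\pi i\rho(I)$. So every positive multiple of $1/\rho(I)$ is admissible. Because $g_+=-g_-$, the function $P$ is continuous across $I$, and by symmetry across $-I$. It is therefore entire. The bounds follow from (a) and $\sinh|\Re z|\le|\cosh z|\le\cosh(\Re z)$.
\end{proof}

By \eqref{eq:xstar} and part (a), $0<\gamma<x_*<1/2$.

\section{Indistinguishable mixtures}\label{sec:lower}

Let $\mathcal A$ be the set of unbiased $w$ with $w^\top C_aw\le2$. The first lemma identifies two changes of the covariance that the data cannot reveal: a small matrix $D_G$, and a multiple of $C_1$, which is the covariance of a random drift.

\begin{lemma}\label{lem:two}
Suppose that a real signed measure $\sigma$ on $I$, a function $G$ and numbers $\mu\ge0$, $\epsilon>0$, all possibly depending on $N$, satisfy
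$$
C(\sigma)=\mu C_1+D_G,\qquad\|\sigma\|_{\mathrm{TV}}+\|G\|_{5,2}\le K,\qquad\inf_{w\in\mathcal A}\int_IF_w\,d\sigma\ge\epsilon .
$$
Then $R_N\ge c\epsilon$.
\end{lemma}

\begin{proof}
Let $\nu_0=\delta_a+\tau\sigma_-$ and $\nu_1=\delta_a+\tau\sigma_+$, where the constant $\tau>0$ is so small that $|\nu_1|\le2$. Then $w=w_{\nu_1}$ belongs to $\mathcal A$, and
\begin{equation}\label{eq:gap}
2\ge V(\nu_1)=q_{\nu_0}(w)+\tau\int F_w\,d\sigma\ge V(\nu_0)+\tau\epsilon .
\end{equation}
Let $\Prob_0$ be the law of $X$ when $\nu=\nu_0$ and $\vartheta$ is drawn from $\mathcal N(0,\tau\mu)$. Let $\Prob_1$ be its law when $\nu=\nu_1$ and $\vartheta=0$. These laws are centred Gaussian, with covariances $\Sigma=C(\nu_0)+\tau\mu C_1\succeq C_a$ and $\Sigma+\tau D_G$. By Lemma~\ref{lem:spec}(b), the matrix $A=\tau\Sigma^{-1/2}D_G\Sigma^{-1/2}$ has $\|A\|_\HS\le1/2$ if $\tau$ is small. Then
\begin{equation}\label{eq:chi}
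\E_0\bigl[(d\Prob_1/d\Prob_0)^2\bigr]=\det(\mathrm{Id}-A^2)^{-1/2}\le(1-\|A\|_\HS^2)^{-1/2}\le2,
\end{equation}
so the total variation distance is at most $1/2$. By \eqref{eq:gap}, the losses of any value of $\widehat V$ at $\nu_0$ and at $\nu_1$ add up to at least $\tau\epsilon/2$. Hence one of the two expected losses is at least $\tau\epsilon/8$.
\end{proof}

We construct $\sigma$ from the jump of $e^{-Lg}$ across $I$.

\begin{lemma}\label{lem:jump}
Let $0\le p<1/2$ and let $L\ge\log N$ be admissible. Let $\chi$ be a real rational function with $\chi(\zeta)=O(|\zeta|^{-7})$ at infinity and no pole on $I$, and put
\begin{equation}\label{eq:sigma}
\sigma(dx)=-\pi^{-1}\sin\bigl(L\Im g_+(x)\bigr)\chi(x)\,dx,\qquad x\in I .
\end{equation}
Let $F$ be a finite linear combination of exponentials $e^{\zeta u}$ with $0\le u\le\log N$. If $x'=0$ or $0<x'<p$, and $\chi$ has no pole on $x'+i\R$, then
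$$
\int_IF\,d\sigma=\frac1{2\pi}\int_\R\bigl(F\chi e^{-Lg}\bigr)(x'+iy)\,dy+\sum_{\Re\zeta>x'}\operatorname{Res}_\zeta\bigl(F\chi e^{-Lg}\bigr),
$$
where the sum is over the poles of $\chi$.
\end{lemma}

\begin{proof}
The density in \eqref{eq:sigma} equals $(2\pi i)^{-1}(e^{-Lg_+}-e^{-Lg_-})\chi$. So $\int F\,d\sigma$ is $(2\pi i)^{-1}$ times the clockwise integral of $F\chi e^{-Lg}$ along the two sides of $I$. For fixed $L$, the function $Fe^{-Lg}$ is bounded on $\Omega$ by Lemma~\ref{lem:g}(a). Apply the residue theorem in $\{\Re\zeta>x',\,|\zeta|<M\}\setminus I$ and let $M\to\infty$.
\end{proof}

\begin{theorem}\label{thm:lower}
We have $R_N\ge cN^{-\gamma}(\log N)^{-1/2}$ if $b-a<1/4$, $R_N\ge c(\log N)^{-1/4}$ if $b-a=1/4$, and $R_N\ge c$ if $b-a>1/4$.
\end{theorem}

\begin{proof}
We check the hypotheses of Lemma~\ref{lem:two}. When $p\ge0$, we use an admissible $L\in[\log N,\log N+K]$, the measure \eqref{eq:sigma}, and
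$$
G(u)=\frac1{2\pi}\int_\R e^{iyu}\chi(iy)e^{-Lg(iy)}\,dy .
$$
Since $|e^{-Lg}|=1$ on $i\R$, Plancherel's theorem gives
\begin{equation}\label{eq:norms}
\|G\|_{5,2}^2\le K\int_\R(1+|y|)^{10}|\chi(iy)|^2\,dy,\qquad\text{and clearly}\qquad\|\sigma\|_{\mathrm{TV}}\le\int_I|\chi| .
\end{equation}
Both quantities are bounded for each $\chi$ chosen below. Apply Lemma~\ref{lem:jump} with $x'=0$ and $F(\zeta)=e^{\zeta u}$, and recall \eqref{eq:Hz}. If $\chi$ has no pole in the right half-plane, we get $C(\sigma)=D_G$. If its only pole there is a simple one at $x_1$, we get $C(\sigma)=\mu C_1+D_G$ with $\mu=e^{-Lg(x_1)}\operatorname{Res}_{x_1}\chi$.

It remains to bound $\int F_w\,d\sigma$ from below. By Lemma~\ref{lem:spec}(a) with $H_0=a$,
\begin{equation}\label{eq:Fw}
|F_w(\zeta)|\le K(1+|\zeta|)^4,\qquad w\in\mathcal A,\quad0\le\Re\zeta\le1/2 .
\end{equation}

\emph{Case 1: $p>0$ and $x_1\le x_0$.} Take $\chi(\zeta)=(1+\zeta)^{-7}$ and use Lemma~\ref{lem:jump} with $x'=x_0$. Near $y=0$ we have $g(x_0+iy)=\gamma+\frac12|g''(x_0)|y^2+O(|y|^3)$. By \eqref{eq:Fw} and Cauchy's estimate, the functions $F_w$ are uniformly Lipschitz near $x_0$. By Lemma~\ref{lem:g}(b), the range $|y|>1$ contributes $O(e^{-(\gamma+c)L})$, and the integrand is at most $Ke^{-\gamma L-cLy^2}$ for $|y|\le1$. The substitution $y=v/\sqrt L$ and dominated convergence give, uniformly in $w\in\mathcal A$,
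$$
\int F_w\,d\sigma=\frac{e^{-\gamma L}}{\sqrt{2\pi L|g''(x_0)|}}\bigl(F_w(x_0)\chi(x_0)+o(1)\bigr).
$$
Here $b<H(x_0)\le1$, so $F_w(x_0)\ge c$ by \eqref{eq:pos}. We may take $\epsilon=cN^{-\gamma}(\log N)^{-1/2}$.

\emph{Case 2: $p>0$ and $x_1>x_0$.} Take $\chi(\zeta)=(\zeta-x_1)^{-1}(1+\zeta)^{-7}$, so that $\mu=(1+x_1)^{-7}e^{-\gamma L}$. Since $F_w(x_1)=1$, Lemma~\ref{lem:jump} with $x'=x_0$ gives $\int F_w\,d\sigma=\mu+O(e^{-Lg(x_0)})$. As $g(x_0)>\gamma$, we may take $\epsilon=cN^{-\gamma}$.

\emph{Case 3: $p=0$.} Choose $L$ with $\sin(L/2)=-1$. Take $\chi(\zeta)=\delta^{-1/2}(1+\zeta/\delta)^{-7}$, where $\delta=\eta L^{-1/2}$ and $0<\eta\le1/2$. We have $\Im g_+(x)=(1/4-x^2)^{1/2}$, which lies between $1/2-2x^2$ and $1/2$. So the density of $\sigma$ is at least $\chi(x)/(2\pi)$ for $x\le\frac12L^{-1/2}$. Also $c\le F_w\le K$ on $I$, by \eqref{eq:pos} and \eqref{eq:Fw}. Hence
$$
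\int F_w\,d\sigma\ge c\int_0^\delta\chi-K\int_{L^{-1/2}/2}^\infty\chi\ge\delta^{1/2}(c-K\eta^6),
$$
with constants free of $\eta$. A small fixed $\eta$ gives $\epsilon=c(\log N)^{-1/4}$.

\emph{Case 4: $p<0$.} Take $\sigma=\delta_b$, $\mu=0$, and a smooth $G$ equal to $e^{pu}$ for $u\ge0$ and to $0$ for $u\le-1$. Then $G\in W^{5,2}(\R)$ and $C(\sigma)=D_G$, and \eqref{eq:pos} gives $\epsilon=c$.
\end{proof}

\begin{remark}
The proof explains the exponent. At the longest time scales, the difference between the two mixtures imitates a single fBm of variance about $N^{-\gamma}$ whose index
$$
H(x_*)=\min\Bigl\{1,\ a+\tfrac14-\tfrac14\sqrt{1-\mathbf E/\mathbf K}\Bigr\}
$$
lies outside $[a,b]$. In Case 2 this index is $1$, and the imitated component is a random drift. This is the origin of the constraint in \eqref{eq:gamma}.
\end{remark}

\section{Estimating the covariance}\label{sec:upper}

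In this section $p\ge0$. We start from second-order quadratic variations, as in \cite{IL}, which do not depend on the drift. For integers $1\le\ell\le N/4$ let
$$
Q_\ell=\frac1{\lfloor N/2\rfloor}\sum_{0\le i<\lfloor N/2\rfloor}\Delta_\ell(i)^2,\qquad\Delta_\ell(i)=Z((i+2\ell)h)-2Z((i+\ell)h)+Z(ih).
$$
Then $\E Q_\ell=\int(4-4^H)(\ell/N)^{2H}\nu(dH)$.

We need non-integer lags as well. Put $n=\lceil\log N\rceil$ and $L_N=\log(N/(32n))$. For $4n\le t\le N/8$, let $Q(t)$ be the value at $t$ of the Lagrange polynomial that interpolates $Q_\ell$ at the $2n$ integers $\lfloor t\rfloor-n<\ell\le\lfloor t\rfloor+n$. For $0\le u\le L_N$ define
$$
\widehat G(u)=e^{(2a+1/2)u}Q(Ne^{-u}/8),\qquad G_\nu(u)=\int_Ie^{xu}\kappa(x)\,\nu(dx),
$$
where $\kappa(\zeta)=(4-4^{H(\zeta)})8^{-2H(\zeta)}$. The zeros of $\kappa$ are simple and lie on the line $\Re\zeta=x_1$. The next lemma shows that $\widehat G$ is essentially as accurate as an observation of $G_\nu$ in white noise.

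\begin{lemma}\label{lem:noise}
For every complex $\phi\in L^2[0,L_N]$,
$$
\E\Bigl|\int_0^{L_N}\phi\,(\widehat G-G_\nu)\,du\Bigr|\le K|\nu|\,\|\phi\|_2\log\log N .
$$
\end{lemma}

\begin{proof}
\emph{Step 1: interpolation.} The nodes lie in $[t-n,t+n]\subset[3t/4,5t/4]$. The derivative of order $2n$ of $y^{2H}$ is at most $(2n)!\,y^{2H-2n}$ in absolute value. So the interpolation error for this function is at most $t^{2H}(n/(t-n))^{2n}\le t^{2H}N^{-2}$. It follows that $|\E\widehat G(u)-G_\nu(u)|\le K|\nu|/N$.

Let $y=t-\lfloor t\rfloor\in(0,1)$. The Lagrange coefficient of the node $\lfloor t\rfloor+j$ has absolute value
$$
\frac{y(1-y)}{|y-j|}\cdot\frac{\prod_{i=2}^n\bigl(i(i-1)+y(1-y)\bigr)}{(n-j)!\,(n-1+j)!}\le e^{1/4}\,\frac{y(1-y)}{|y-j|},
$$
because $(n-j)!\,(n-1+j)!\ge n!\,(n-1)!$. The absolute values of the coefficients therefore sum to at most $K\log n$. This is trivially true for $y=0$ as well.

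\emph{Step 2: covariances.} The centred sequence $\Delta_\ell$ is obtained from $X$ by a filter with squared gain $|1-e^{i\ell\lambda}|^4/|1-e^{i\lambda}|^2\le K\lambda^{-2}\min\{1,\ell|\lambda|\}^4$. By \eqref{eq:fH} and $\ell\le N$, the spectral density of $X$ is at most
$$
K|\nu|\,|\lambda|\,(N|\lambda|)^{-2a}\max\{1,(\ell|\lambda|)^{-2(b-a)}\}.
$$
Hence the spectral density $s_\ell$ of $\Delta_\ell$ satisfies
$$
(N/\ell)^{2a+1/2}s_\ell(\lambda)\le K|\nu|\,(N/|\lambda|)^{1/2}\exp\bigl(-\tfrac12\bigl|\log(\ell|\lambda|)\bigr|\bigr).
$$
By the Gaussian fourth-moment formula and Parseval's identity,
$$
0\le\Cov(Q_\ell,Q_{\ell'})\le\frac KN\sum_{i\in\Z}\Cov\bigl(\Delta_\ell(0),\Delta_{\ell'}(i)\bigr)^2\le\frac KN\int_{-\pi}^\pi s_\ell s_{\ell'}\,d\lambda .
$$
Integrating in the variable $\log|\lambda|$, we get
$$
(N/\ell)^{2a+1/2}(N/\ell')^{2a+1/2}\Cov(Q_\ell,Q_{\ell'})\le K|\nu|^2e^{-|\log(\ell/\ell')|/4}.
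$$
With Step 1, this gives $|\Cov(\widehat G(u),\widehat G(u'))|\le K|\nu|^2(\log n)^2e^{-|u-u'|/4}$. Young's inequality now bounds the variance of $\int\phi\widehat G$ by $K|\nu|^2(\log n)^2\|\phi\|_2^2$. Its bias is at most $K|\nu|N^{-1}L_N^{1/2}\|\phi\|_2$.
\end{proof}

From now on, $L$ is the largest admissible number not exceeding $L_N$, so that $e^L\asymp N/\log N$, and $P=\cosh(Lg)$. For $\zeta\in\Omega$ define $\psi_\zeta\in L^2(\R)$ by its Fourier transform,
$$
\int_\R e^{iyu}\psi_\zeta(u)\,du=-\frac{P(iy)}{P(\zeta)(\zeta-iy)},
$$
and put
$$
\widehat S(\zeta)=\int_0^L\psi_\zeta(u)\widehat G(u)\,du,\qquad S(\zeta)=\int_I\frac{e^{(x-\zeta)L}}{\zeta-x}\,\kappa(x)\,\nu(dx).
$$
If $\Gamma$ is a positively oriented contour around $I$, and $F$ is holomorphic on and inside $\Gamma$, then Cauchy's formula gives
\begin{equation}\label{eq:cauchy}
\frac1{2\pi i}\oint_\Gamma FS\,d\zeta=\int_IF\kappa\,d\nu .
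\end{equation}
So an estimator of $S$ yields estimators of all analytic functionals of $\nu$ at once.

\begin{lemma}\label{lem:S}
For $\zeta\in\Omega$, with the convention $1/0=\infty$,
$$
\E|\widehat S(\zeta)-S(\zeta)|\le\frac{K|\nu|}{|P(\zeta)|}\Bigl(\frac1{\dist(\zeta,I)}+\frac{\log\log N+\min\{L,1/p\}^{1/2}}{(\Re\zeta)^{1/2}}\Bigr).
$$
\end{lemma}

\begin{proof}
Since $|P|\le1$ on $i\R$, we have $\|\psi_\zeta\|_2\le|P(\zeta)|^{-1}(2\Re\zeta)^{-1/2}$. The function
$$
k_\zeta(z)=\frac1{\zeta-z}-\frac{P(z)}{P(\zeta)(\zeta-z)}
$$
is entire of exponential type at most $L$, and it is square integrable on $i\R$. Its values $k_\zeta(iy)$ form the Fourier transform of $e^{-\zeta u}1_{\{u>0\}}+\psi_\zeta(u)$. By the Paley--Wiener theorem, this last function vanishes outside $[-L,L]$, and for all $z$,
$$
k_\zeta(z)=\frac{1-e^{(z-\zeta)L}}{\zeta-z}+\int_{-L}^Le^{zu}\psi_\zeta(u)\,du .
$$
Taking $z=x\in I$, we obtain
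$$
\int_0^Le^{xu}\psi_\zeta(u)\,du-\frac{e^{(x-\zeta)L}}{\zeta-x}=-\frac{P(x)}{P(\zeta)(\zeta-x)}-\int_{-L}^0e^{xu}\psi_\zeta(u)\,du .
$$
Here $|P(x)|\le1$, and the last integral is at most $\|\psi_\zeta\|_2\min\{L,1/p\}^{1/2}$ in modulus. Integration against $\kappa\,d\nu$ bounds $\int_0^L\psi_\zeta G_\nu-S(\zeta)$, and Lemma~\ref{lem:noise} bounds $\int_0^L\psi_\zeta(\widehat G-G_\nu)$.
\end{proof}

\begin{proposition}\label{prop:sub}
If $b-a<1/4$, there is a real symmetric matrix $\widehat C$, computed from $X$, such that
$$
\sup_{\vartheta,\nu}\E\bigl\|C(\nu)^{-1/2}\widehat C\,C(\nu)^{-1/2}-\mathrm{Id}\bigr\|\le KN^{-\gamma}(\log N)^\gamma(\log\log N)^2 .
$$
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:g}(a), we can fix $M\ge1$ such that $U(\zeta)\ge\Re\zeta-(x_*-\gamma)$ for $|\zeta|\ge M$. Let $\Gamma$ be the boundary of the rectangle $x_*+1/L\le\Re\zeta\le M$, $|\Im\zeta|\le M$. This rectangle contains $I$ and no zero of $\kappa$, and $\Gamma$ stays at distance at least $c$ from $I\cup i\R$. Define
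$$
\widehat C=\Re\Bigl(\frac1{2\pi i}\oint_\Gamma C_{H(\zeta)}\frac{\widehat S(\zeta)}{\kappa(\zeta)}\,d\zeta\Bigr),
$$
with the real part taken entrywise. By \eqref{eq:cauchy}, the same formula with $S$ in place of $\widehat S$ gives $C(\nu)$. Use \eqref{eq:comp}, Lemma~\ref{lem:spec}(a) with $H_0=b$, and Lemma~\ref{lem:S}. Since $2(b-\Re H(\zeta))=\Re\zeta-p$, the expectation in the statement is at most
\begin{equation}\label{eq:contour}
K\log\log N\oint_\Gamma\frac{N^{(\Re\zeta-p)_+}}{\sinh(LU(\zeta))}\,\frac{|d\zeta|}{|\kappa(\zeta)|}.
\end{equation}

We claim that the first fraction is at most $Ke^{-\gamma L}$ on $\Gamma$. On the left side, $\Re\zeta<p$ and $U\ge g(x_*+1/L)\ge\gamma-K/L$ by Lemma~\ref{lem:g}(b). On the other sides, $U\ge\gamma+\Re\zeta-x_*$. This proves the claim where $\Re\zeta\le p$. Where $\Re\zeta>p$, the fraction is at most
$$
K(Ne^{-L})^{\Re\zeta-p}e^{-(p-x_*)L}e^{-\gamma L}\le K(\log N)^Me^{-(p-x_*)L}e^{-\gamma L}\le Ke^{-\gamma L}.
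$$
Finally, the zeros of $\kappa$ are simple and at distance at least $1/L$ from $\Gamma$, so $\oint_\Gamma|d\zeta|/|\kappa|\le K\log L$. Thus \eqref{eq:contour} is at most $Ke^{-\gamma L}(\log\log N)^2$.
\end{proof}

When $p=0$, the segment $I$ touches the imaginary axis, and no contour in $\Omega$ surrounds it. We treat the point of contact by local averaging, and we restrict attention to weights that are constant on blocks. For an integer $1\le J\le\sqrt N$, let $\mathcal B_J\subset\R^N$ be the $J$-dimensional space of vectors that are constant on each of the first $J$ blocks of $\lfloor N/J\rfloor$ consecutive coordinates and zero on the remaining coordinates.

\begin{proposition}\label{prop:crit}
Let $b-a=1/4$, $0<\varepsilon<1/4$ and $J\le\lceil L^{1/a}\rceil$. There is a quadratic form $\hat q$ on $\mathcal B_J$, computed from $X$, such that
$$
\sup_{\vartheta,\nu}\ \E\sup_{0\ne w\in\mathcal B_J}\Bigl|\frac{\hat q(w)}{q_\nu(w)}-1\Bigr|\le K(\log N)^{-1/4+\varepsilon},
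$$
where $K$ may depend on $\varepsilon$.
\end{proposition}

\begin{proof}
Let $\Theta=L^{1/2-\varepsilon}$ and fix an integer $s\ge2/\varepsilon$. For $w\in\mathcal B_J$ put $F=F_w/\kappa$ and $B=w^\top C_bw$. By \eqref{eq:comp}, $B|\nu|\le Kq_\nu(w)$.

\emph{Step 1: growth of $F$.} Let $\tilde w\in\R^J$ be the vector of block values, and let $C_H^{(J)}$ be $C_H$ for sample size $J$. By self-similarity and analytic continuation in $H$,
$$
w^\top C_Hw=\bigl(J\lfloor N/J\rfloor/N\bigr)^{2H}\,\tilde w^\top C^{(J)}_H\tilde w .
$$
Here $x_1<0$, so $|\kappa|\ge c$ on $\mathcal D=\{|\zeta|\le2,\ \Re\zeta\ge x_1/2\}$. Lemma~\ref{lem:spec}(a), with $J$ in place of $N$, gives $|F(\zeta)|\le KBJ^{|\zeta|}\le KBe^{\Theta|\zeta|}$ on $\mathcal D$. Cauchy's estimate on the disc $|\zeta|\le1/\Theta$ then gives $|F^{(i)}(0)|\le KB\Theta^i$ for $i<s$.

\emph{Step 2: removing the Taylor polynomial.} Fix polynomials $\pi_0,\dots,\pi_{s-1}$ with $\int_0^1\pi_i(y)y^j\,dy=\delta_{ij}$ for $i,j<s$, and put
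$$
\phi_w(u)=\sum_{i<s}F^{(i)}(0)\,\Theta^{-i-1}\pi_i(u/\Theta),\qquad E_w(\zeta)=F(\zeta)-\int_0^\Theta e^{\zeta u}\phi_w(u)\,du .
$$
Then $E_w$ vanishes to order $s$ at $0$, and $|E_w|\le KBe^{\Theta|\zeta|}$ on $\mathcal D$. The Schwarz lemma on the same disc improves this to
\begin{equation}\label{eq:Ew}
|E_w(\zeta)|\le KB(\Theta|\zeta|)^se^{\Theta|\zeta|},\qquad\zeta\in\mathcal D .
\end{equation}
Let $\Gamma$ be the boundary of the triangle with vertices $0$ and $1\pm i$. On $\Gamma$ we have $\dist(\zeta,I)\ge c|\zeta|$. Since $E_w(0)=0$, Cauchy's formula also holds at the boundary point $x=0$, and so \eqref{eq:cauchy} is valid for $E_w$ and this contour. Hence
$$
q_\nu(w)=\int_IF\kappa\,d\nu=\int_0^\Theta\phi_wG_\nu\,du+\frac1{2\pi i}\oint_\Gamma E_wS\,d\zeta .
$$
Define $\hat q(w)$ as the real part of the right side with $\widehat G$ and $\widehat S$ in place of $G_\nu$ and $S$. This is a quadratic form in $w$. Moreover $|\hat q(w)-q_\nu(w)|\le KB(\Xi_1+\Xi_2)$, where
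$$
\Xi_1=\sum_{i<s}\Bigl|\frac1\Theta\int_0^\Theta\pi_i(u/\Theta)(\widehat G-G_\nu)\,du\Bigr|,\qquad
\Xi_2=\oint_\Gamma(\Theta|\zeta|)^se^{\Theta|\zeta|}\,|\widehat S-S|\,|d\zeta|
$$
do not depend on $w$.

\emph{Step 3: the errors.} Lemma~\ref{lem:noise} gives $\E\Xi_1\le K|\nu|\Theta^{-1/2}\log\log N\le K|\nu|L^{-1/4+\varepsilon}$. On the two sides of $\Gamma$ through $0$ we have $g^2=-1/4\pm i|\zeta|^2$, and on the third side $U\ge c$. Thus $U\ge c|\zeta|^2$ on $\Gamma$. As $\sinh y\ge\frac y2e^{y/2}$, it follows that $|P(\zeta)|\ge cL|\zeta|^2e^{cL|\zeta|^2}$. Lemma~\ref{lem:S} now gives
$$
\E|\widehat S(\zeta)-S(\zeta)|\le K|\nu|\,|\zeta|^{-3}e^{-cL|\zeta|^2},\qquad\zeta\in\Gamma\setminus\{0\}.
$$
Since $\Theta|\zeta|\le\frac c2L|\zeta|^2+K$, we obtain $\E\Xi_2\le K|\nu|\Theta^sL^{1-s/2}=K|\nu|L^{1-s\varepsilon}\le K|\nu|/L$. Together with $B|\nu|\le Kq_\nu(w)$, these bounds prove the proposition.
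\end{proof}

\section{Plug-in inference}\label{sec:plug}

\subsection{The standard error}
Let $V_J(\nu)$ be the minimum of $q_\nu$ over unbiased vectors in $\mathcal B_J$. Restricting to blocks costs little, uniformly in the mixture.

\begin{lemma}\label{lem:block}
For $K\le J\le\sqrt N$ and $\nu\in\mathcal M$, we have $V(\nu)\le V_J(\nu)\le(1+KJ^{-2a/5})V(\nu)$.
\end{lemma}

\begin{proof}
Only the second inequality needs proof, and we may assume $|\nu|=1$. Let $Y$ be the centred Gaussian process with stationary increments and $\E Y(t)^2=\int|t|^{2H}\nu(dH)$. Its increments on the grid $i/N$ have covariance $C(\nu)$. Regard $w_\nu$ as a step function $v_0$ on $[0,1]$, so that $\int v_0=1$ and $\Var\int v_0\,dY=V(\nu)$. Put $\eta=J^{-2a/5}\le1/8$.

First compress: let $v_1(t)=(1-4\eta)^{-1}v_0((t-\eta)/(1-4\eta))$, which is supported in $[\eta,1-3\eta]$. This multiplies the variance of the component of index $H$ by $(1-4\eta)^{2H-2}$. So $\Var\int v_1\,dY\le(1+K\eta)V(\nu)$. The spectral formula $\Var\int v\,dB^H=c_H\int_\R|\hat v(\omega)|^2|\omega|^{1-2H}d\omega$ then gives
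$$
\int_\R|\hat v_1(\omega)|^2\min\{|\omega|,|\omega|^{-1}\}\,d\omega\le K .
$$

Next smooth: let $v_2=v_1*\eta^{-1}\varphi(\cdot/\eta)$, where $\varphi$ is a fixed smooth probability density supported in $[-1,1]$. By stationarity and Minkowski's inequality, the variance does not increase. The last display gives $\|v_2'\|_2\le K\eta^{-3/2}$.

Finally discretize: let $Y_J$ be the linear interpolant of $Y$ at the block endpoints. The blocks cover the support of $v_2$, because $J/N\le\eta$. The integral $\int v_2\,dY_J$ corresponds to an unbiased vector in $\mathcal B_J$, namely the block averages of $v_2$. Since $\E(Y(t)-Y_J(t))^2\le J^{-2a}$, integration by parts shows that $\int v_2\,d(Y-Y_J)$ has standard deviation at most $K\eta^{-3/2}J^{-a}=K\eta$. Hence $V_J(\nu)^{1/2}\le(1+K\eta)V(\nu)^{1/2}+K\eta$, and \eqref{eq:comp} completes the proof.
\end{proof}

\begin{definition}\label{def:plug}
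Let $\hat q$ be an estimated quadratic form on $\R^N$ or on $\mathcal B_J$. If $\hat q$ is positive definite, let $\hat w$ minimize it over the unbiased vectors of its domain, and put $\widehat V=\hat q(\hat w)$. Otherwise put $\hat w=\one$ and $\widehat V=1$. The plug-in drift estimator is $\hat\theta=\hat w^\top X/T$.
\end{definition}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, the following bounds hold for all large $N$.
\begin{enumerate}
\item[(a)] If $b-a<1/4$ and $\gamma$ is given by \eqref{eq:gamma}, then
$$
cN^{-\gamma}(\log N)^{-1/2}\le R_N\le KN^{-\gamma}(\log N)^{1/2}.
$$
\item[(b)] If $b-a=1/4$, then $c(\log N)^{-1/4}\le R_N\le K_\varepsilon(\log N)^{-1/4+\varepsilon}$ for every $\varepsilon>0$.
\item[(c)] If $b-a>1/4$, then $R_N\ge c$.
\end{enumerate}
\end{theorem}

\begin{proof}
The lower bounds are Theorem~\ref{thm:lower}. For the upper bounds, let $\xi$ be the supremum of $|\hat q/q_\nu-1|$ over the nonzero vectors in the domain of $\hat q$.

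(a) Take $\hat q(w)=w^\top\widehat Cw$. If $\xi<1$, then $\hat q$ is positive definite and $|\widehat V/V(\nu)-1|\le\xi$. So the loss is always at most $\xi$. Apply Proposition~\ref{prop:sub} and recall that $\gamma<1/2$.

(b) Take $\hat q$ from Proposition~\ref{prop:crit} with $J=\lceil L^{1/a}\rceil$. If $\xi<1$, then $|\widehat V/V_J(\nu)-1|\le\xi$. By Lemma~\ref{lem:block}, the loss is always at most $K(\xi+L^{-2/5})$.
\end{proof}

\begin{remark}
The same bounds hold for the estimation of $|\nu|=\Var Z(T)$, which determines the variance of the endpoint estimator $Z(T)/T$. For the upper bounds use $\hat q(\one)$, with $J=1$ in the critical case. For the lower bounds note that $\one\in\mathcal A$, so that $|\nu_1|-|\nu_0|\ge\tau\epsilon$ in Lemma~\ref{lem:two}. Under infill sampling with $T=1$ we have $|\nu|=m\alpha^2$, so Theorem~\ref{thm:main} also gives the minimax rate for the total scale.
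\end{remark}

\begin{remark}
Table~\ref{tab} lists some values of the exponent. For fixed $a$ we have $\gamma\to1/2$ as $b\downarrow a$, because $\mathsf Z(\varphi,k)\to\sin\varphi$ for $\varphi<\pi/2$, but the convergence is very slow. For fixed $a<3/4$ we have $\gamma\sim(1-4(b-a))^2/8$ as $b-a\uparrow1/4$. For fixed $a>3/4$ we have $\gamma\to0$ as $b\uparrow1$, although the width stays below $1/4$.
\end{remark}

\begin{table}[ht]
\centering\small
\caption{The exponent \eqref{eq:gamma} for $a\le3/4$, rounded to three decimals.}\label{tab}
\begin{tabular}{lrrrrr}
\toprule
$b-a$ & 0.01 & 0.05 & 0.10 & 0.15 & 0.20\\
\midrule
$\gamma$ & 0.188 & 0.101 & 0.050 & 0.021 & 0.005\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The drift}
Fix $\beta\in(0,1)$ and let $z=\Phi^{-1}(1-\beta/2)$, where $\Phi$ is the standard normal distribution function. The oracle interval for $\theta$ has length $2zV(\nu)^{1/2}/T$. We say that intervals $\mathcal I_N$ have the \emph{oracle property} if, for every $\varepsilon>0$,
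$$
\liminf_{N\to\infty}\ \inf_{\vartheta,\nu}\Prob(\theta\in\mathcal I_N)\ge1-\beta,\qquad
\sup_{\vartheta,\nu}\Prob\bigl(T|\mathcal I_N|>2(1+\varepsilon)zV(\nu)^{1/2}\bigr)\to0 .
$$
By the density argument of Section~\ref{sec:model}, it makes no difference whether $\nu$ ranges over $\mathcal M$ or over the measures given by Assumption~\ref{ass}.

\begin{theorem}\label{thm:ci}
Intervals with the oracle property exist if and only if $b-a\le1/4$. In that case the plug-in estimators can be chosen so that, uniformly in $(\vartheta,\nu)$,
\begin{equation}\label{eq:equiv}
\frac{\widehat V}{V(\nu)}\to1,\qquad\frac{T\hat\theta-w_\nu^\top X}{V(\nu)^{1/2}}\to0\qquad\text{in probability},
\end{equation}
and the coverage of $[\hat\theta\mp z\widehat V^{1/2}/T]$ tends to $1-\beta$ uniformly.
\end{theorem}

\begin{proof}
\emph{Sufficiency.} After enlarging $[a,b]$ within $(0,1)$, we may assume $b-a=1/4$. Use Proposition~\ref{prop:crit} with $\varepsilon=1/8$ and $J=\lceil\log L\rceil$, and let $\xi$ be as in the proof of Theorem~\ref{thm:main}. Then $J\to\infty$ and $J\,\E\xi\to0$ uniformly. The first limit in \eqref{eq:equiv} follows from Lemma~\ref{lem:block}.

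Let $w_J$ be the minimizer that defines $V_J(\nu)$. By the orthogonality property of the minimizer $w_\nu$,
$$
\E\bigl((w_J-w_\nu)^\top X\bigr)^2=V_J(\nu)-V(\nu)=o(V(\nu)).
$$
In the same way, on the event $\{\xi\le1/2\}$,
$$
q_\nu(\hat w-w_J)=q_\nu(\hat w)-V_J(\nu)\le\Bigl(\frac{1+\xi}{1-\xi}-1\Bigr)V_J(\nu)\le4\xi V_J(\nu).
$$
The variable $W=\sup_{0\ne v\in\mathcal B_J}(v^\top(X-\E X))^2/q_\nu(v)$ has the $\chi^2_J$ law. Since $\one^\top(\hat w-w_J)=0$, on the same event we have $((\hat w-w_J)^\top X)^2\le4\xi WV_J(\nu)$. As $\xi W=(J\xi)(W/J)\to0$ in probability, uniformly, the second limit in \eqref{eq:equiv} follows. The statement on coverage holds because $(w_\nu^\top X-\vartheta)/V(\nu)^{1/2}$ is exactly standard normal.

\emph{Necessity.} Let $b-a>1/4$, and suppose that $\mathcal I_N$ has the oracle property. Take $\nu_0=\delta_a$ and $\nu_1=\delta_a+\tau\delta_b$ as in Case 4 of Theorem~\ref{thm:lower}. By \eqref{eq:gap}, we can fix $\varepsilon\in(0,1)$ such that
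$$
l_N:=(1+\varepsilon)zV(\nu_0)^{1/2}\le(1-\varepsilon)zV(\nu_1)^{1/2}.
$$
Here $\mu=0$, so \eqref{eq:chi} holds for the pair $\Prob_{\vartheta,\nu_0}$, $\Prob_{\vartheta,\nu_1}$ for every $\vartheta$. The Cauchy--Schwarz inequality gives
$$
\sup_\vartheta\Prob_{\vartheta,\nu_1}(T|\mathcal I_N|>2l_N)\le\sup_\vartheta\bigl(2\Prob_{\vartheta,\nu_0}(T|\mathcal I_N|>2l_N)\bigr)^{1/2}\to0 .
$$
Now fix $\nu=\nu_1$ and give $\vartheta$ the prior $\mathcal N(0,M)$. The posterior is normal with variance $v_M=(V(\nu_1)^{-1}+M^{-1})^{-1}$. It assigns probability at most $2\Phi(l_N/\sqrt{v_M})-1$ to any interval of length at most $2l_N$. Letting $M\to\infty$ for fixed $N$, we get
$$
\inf_\vartheta\Prob_{\vartheta,\nu_1}\bigl(\theta\in\mathcal I_N,\ T|\mathcal I_N|\le2l_N\bigr)\le2\Phi((1-\varepsilon)z)-1<1-\beta .
$$
The last two displays contradict the coverage requirement.
\end{proof}

\section{Concluding remarks}

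Inference on the drift of a multi-mixed fBm does not require selecting the number of components, provided that the indices are confined to a known interval of length at most $1/4$. The price is paid in the accuracy of the standard error, whose exponent falls from $1/2$ to $\gamma(a,b)$. On a wider interval, no procedure matches the oracle uniformly. These are minimax statements in which $m$ is unbounded, so they do not conflict with the results of \cite{AM} for a fixed Hurst vector.

We have not determined the exact power of $\log N$ in Theorem~\ref{thm:main}(a), or the exact correction to $(\log N)^{-1/4}$ in Theorem~\ref{thm:main}(b). It is also open how the rate depends on an upper bound for $m$ that grows with $N$, and whether it can be attained without knowing $a$ and $b$. The estimators of Section~\ref{sec:upper} were designed to attain the rates, and we have not studied their behaviour in finite samples.

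\end{document}
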